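\documentclass[12pt, a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[a4paper,hmargin={3cm,.9in},height=10in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}[proposition]{Example}
\newenvironment{proof}{\noindent\textit{Proof.}}
{\nolinebreak[4]\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The value of quantum memory in the paradox of absentminded driver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a memory of $d$ classical states with a memory of $d$
quantum levels in decision problems with one information set. For the
absentminded driver with $L>d$ intersections and home payoff
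$\lambda\geqslant2$, we prove that the optimal quantum payoff is
$1/(1-(1-1/\lambda)^{L/d})$ up to a relative error $O(\log^2d/d)$,
uniformly in $L$ and $\lambda$. When $d$ divides $L$ we find the optimal
classical payoff exactly. The ratio of the two payoffs is then below
$e$, and this constant is sharp. For arbitrary payoffs that tend to zero
away from the $L$-th intersection, we prove that as $L\to\infty$ and
$d/L\to\beta\in(0,1)$ the optimal quantum payoff converges to the best
payoff of a signal of bandwidth $\beta$. Finally, a history that needs
$D>d$ states to be played with certainty has probability at most $d/D$
with quantum memory and at most $d/(d+e(D-d))$ with classical memory.
\end{abstract}

\section{Introduction}
We ask how far quantum resources can make up for imperfect recall.
Fr\c{a}ckiewicz \cite{frackiewicz} applied the Eisert-Wilkens-Lewenstein
(EWL) protocol \cite{eisert} to the $n$-tuple paradox of absentminded
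driver, in which only the last of $L=n+1$ exits leads home. He showed
that unitary strategies beat classical ones when the payoff $\lambda$
for getting home is large. His quantum driver has a qubit for every
intersection, whereas the classical driver has no memory. Here we give
both drivers a memory of the same size $d<L$ and allow every operation
on it.

We present three applications. The first is the $n$-tuple paradox
itself, for $\lambda\geqslant2$. We obtain a closed formula for the
quantum optimum, with a relative error that vanishes as $d\to\infty$,
and the exact classical optimum when $d$ divides $L$. In the latter
case, the supremum of the quantum gain is a factor $e$. The second
application treats all payoffs that tend to zero away from the $L$-th
intersection. We prove that, in the limit of large $d$ and $L$ with
fixed ratio, a quantum memory is worth exactly as much as a signal of
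bandwidth $d/L$. The third application concerns arbitrary histories in
decision problems with one information set, where the same factor $e$
separates the best general classical and quantum bounds.

\section{Preliminaries to game theory}
We use the terminology of \cite{osborne,rubinstein}. A decision problem
$\langle H,u,I\rangle$ consists of a set of histories, a utility
function on the terminal histories, and a partition of the nonterminal
histories into information sets. Throughout the paper there is only one
information set. The decision maker therefore always chooses from the
same finite set $A$ of actions, and histories are words over $A$.

\begin{definition}
A classical strategy with memory $d$ consists of an initial distribution
on the states $1,\dots,d$ and of probabilities $T(a,y|x)$ of taking the
action $a$ and passing to the state $y$ when the current state is $x$.
\end{definition}
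The case $d=1$ gives the behavioral strategies. We let a strategy run
forever and ignore the actions that follow a terminal history. Drawing a
strategy at random before the play cannot increase the optimal expected
payoff, so we do not consider such mixtures.

For the driver, $A=\{\mbox{exit},\mbox{motorway}\}$, and $\tau$ denotes
the time of the first `exit'. In the $n$-tuple paradox with $L=n+1$ the
expected payoff is
\begin{equation}
\E(u)=\lambda\Prob(\tau=L)+\Prob(\tau>L). \label{payoff}
\end{equation}

We shall use the following description of a classical strategy twice.
Probabilities of histories are polynomials in $T$, so in proving upper
bounds we may assume that all $T(a,y|x)$ are positive. Fix a state $x$.
The visits to $x$ cut the sequence of actions into an initial word
$e_0$, possibly empty, and nonempty words $e_1,e_2,\dots$, which we call
{\it blocks}. The blocks are i.i.d.\ and independent of $e_0$. Suppose
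that the possible blocks are divided into two classes, with
probabilities $q$ and $1-q$ in $(0,1)$. We may then generate them in two
stages. First draw, for each class, an infinite i.i.d.\ {\it list} of
blocks conditioned to lie in that class. Then draw an independent
i.i.d.\ {\it pattern} of classes, and at each step take the first unused
block from the list that the pattern indicates.

\section{Quantum scheme for a decision maker with memory}
We use the model of a quantum finite-state machine from
\cite{budroni0,budroni}.
\begin{definition}
A quantum strategy with memory $d$ consists of a density operator
$\varrho$ on $\mathbb{C}^d$ and completely positive maps $\Phi_a$,
$a\in A$, whose sum preserves the trace. The history $h=a_1\dots a_t$
has probability
$\tr\Phi_{a_t}\cdots\Phi_{a_1}(\varrho)=\tr\varrho M(h)$, where
$M(h)=\Phi_{a_1}^*\cdots\Phi_{a_t}^*(I)$.
\end{definition}
Classical strategies, and strategies with smaller memory, are special
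cases. We have $\sum_aM(ha)=M(h)$. Hence $\sum M(h)\leqslant I$ for any
family of histories none of which is a prefix of another. For the driver
we put
\begin{equation}
\Psi=\Phi^*_{\mathrm{motorway}},\qquad R_t=\Psi^t(I),\qquad
M_t=R_{t-1}-R_t. \label{effects}
\end{equation}
Thus $\Prob(\tau>t)=\tr\varrho R_t$ and $\Prob(\tau=t)=\tr\varrho M_t$.

We build quantum strategies from functions on the unit circle $\T$.
Integrals, norms and the measure $|\Delta|$ of a set refer to normalized
Lebesgue measure. We write $\hat f(t)$ for Fourier coefficients and
$P_+$ for the projection of $L^2$ onto the Hardy space $H^2$ (see
\cite{garnett}). Call a rational function $G$ {\it $(L,d)$-admissible}
if it has no poles on $\T$, and $z^{L-1}G(z)$ vanishes at infinity and
has at most $d$ poles in $|z|>1$, counted with multiplicity. The next
lemma is a form of the standard backward shift model of a contraction.
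Hardy space methods were applied to monitored quantum evolutions in
\cite{grunbaum}.

\begin{lemma}
Let $G$ be $(L,d)$-admissible, $\chi\in H^\infty$ and
$f=\overline{\chi}G$. Suppose that $c=\sum_{t>-L}|\hat f(t)|^2>0$. There
is a quantum strategy of the driver with memory $d$, and with one Kraus
operator for each action, such that
$\Prob(\tau=L+t)=|\hat f(t)|^2/c$ for all $t>-L$. \label{realization}
\end{lemma}
\begin{proof}
By partial fractions, $P_+(z^{L-1}G)$ belongs to the space
$\mathcal{V}=\{p/p_0\colon\deg p<\deg p_0\}$, where $p_0$ is a
polynomial of degree at most $d$ with no zeros in $|z|\leqslant1$. This
subspace of $H^2$ has dimension at most $d$ and is invariant under
$K\psi=(\psi-\psi(0))/z$. Its orthogonal complement in $H^2$ is
therefore invariant under multiplication by $z$, and hence by $\chi$. It
follows that
\[
\psi_0=P_+(z^{L-1}f)=P_+\big(\overline{\chi}P_+(z^{L-1}G)\big)
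\in\mathcal{V},\qquad \|\psi_0\|^2=c.
\]
Take $\mathcal{V}$ as the memory and $\psi_0/\sqrt c$ as its initial
state. Assign the Kraus operator $K$ to `motorway' and
$\psi\mapsto\psi(0)\psi_0/\sqrt c$ to `exit'. This is a strategy because
$\|K\psi\|^2+|\psi(0)|^2=\|\psi\|^2$. Finally,
$(K^{L+t-1}\psi_0)(0)=\hat f(t)$.
\end{proof}

The second lemma approximates the indicator of an arc of measure $j/L$
with only slightly more than $j$ poles. The products in its proof are of
the kind introduced by Newman \cite{newman} to approximate $|x|$.

\begin{lemma}
Let $1\leqslant j<L$ and $r=\min(j,L-j)$. Let $\ell$ be an integer with
$2^\ell\geqslant4r$, and put $\nu=2\ell^2+\ell+1$. If $\Delta$ is an arc
of measure $j/L$ whose endpoints are $L$-th roots of unity, there is an
$(L,j+\nu)$-admissible function $G$ such that
\begin{equation}
|G-1_\Delta|\leqslant1\ \mbox{ on }\T,\qquad
\int|G-1_\Delta|\leqslant\frac1{rL}. \label{filtererror}
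\end{equation}
\label{filter}
\end{lemma}
\begin{proof}
After a rotation, $\Delta=\{e^{i\theta}\colon0\leqslant\theta\leqslant
2\alpha\}$ with $\alpha=\pi j/L$. For $z=e^{i\theta}$,
$0\leqslant\theta\leqslant2\pi$, put $x=\sin(\theta/2)$ and
$y=\sin(\alpha-\theta/2)$. Let $\xi$ run through the following $\nu$
numbers: the powers $4^s$ with integer $|s|\leqslant\ell$, each taken
$\ell$ times, and one additional copy of $1$. Define
\[
B_\pm=\prod_\xi(x\pm\xi y)^2,\qquad G=\frac{B_+}{B_++z^LB_-},\qquad
S=\prod_\xi\left(\frac{|x|-\xi|y|}{|x|+\xi|y|}\right)^2.
\]
Both $B_+$ and $B_-$ are Laurent polynomials in $z$ with exponents in
$[-\nu,\nu]$. The coefficient of $z^\nu$ in $B_-$ is nonzero because
$1+\xi e^{-i\alpha}\ne0$. Since $xy\geqslant0$ on $\Delta$ and $xy<0$
off $\Delta$,
\begin{equation}
B_++z^LB_-=\begin{cases}
B_+(1+z^LS),\ \ B_+>0,&\mbox{on }\Delta,\\
z^LB_-(1+z^{-L}S),\ \ B_->0,&\mbox{off }\Delta.
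\end{cases}\label{denominator}
\end{equation}

We first count the poles. We have $S<1$ except at the endpoints of
$\Delta$, where $S=z^L=1$. Thus $1+z^{\pm L}S$ has positive real part
and equals $2$ at both endpoints. So (\ref{denominator}) does not vanish
on $\T$ and has winding number $L-j$. The polynomial
$z^\nu(B_++z^LB_-)$ has degree $L+2\nu$ and has $\nu+L-j$ zeros in
$|z|<1$. It therefore has $j+\nu$ zeros in $|z|>1$. As
$z^{L-1+\nu}B_+$ has smaller degree, $G$ is $(L,j+\nu)$-admissible.

By (\ref{denominator}), $|G-1_\Delta|=S/|1+z^{\pm L}S|$. The points
within angular distance $\pi/(4rL)$ of an endpoint form a set of measure
at most $1/(2rL)$. There $\mathrm{Re}\,z^L\geqslant0$, so
$|G-1_\Delta|\leqslant1$. At the remaining points
$|x|,|y|\geqslant1/(4rL)$. Moreover, on the whole circle,
\[
\big||x|-|y|\big|=\min(|x+y|,|x-y|)\leqslant
2\min\left(\sin\frac\alpha2,\cos\frac\alpha2\right)\leqslant
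\frac{\pi r}L.
\]
Hence at the remaining points both $|x/y|$ and $|y/x|$ are at most
$1+4\pi r^2\leqslant4^\ell$. One of the numbers $4^s$ is then within a
factor $2$ of $|x/y|$, and its $\ell$ copies contribute at most
$9^{-\ell}\leqslant(4r)^{-3}$ to $S$. The additional factor with $\xi=1$
is at most $\min(1,(\pi^2r/(L\theta'))^2)$, where
$\theta'=\min(\theta,2\pi-\theta)$, so its integral is at most
$2\pi r/L$. Consequently $|G-1_\Delta|\leqslant2S<1$ at the remaining
points, and its integral over them is at most
$4\pi r/(64r^3L)\leqslant1/(2rL)$.
\end{proof}

\section{Decision problems with imperfect recall via quantum memory}
\subsection{Application 1}
The paradox of absentminded driver is due to Piccione and Rubinstein
\cite{rubinstein}. Cabello and Calsamiglia \cite{cabello} gave its first
quantum version, and the $n$-tuple problem (\ref{payoff}) was quantized
in \cite{frackiewicz}. Kak \cite{kak} argued that solutions based on
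entanglement cannot be fairly compared with the classical one. Equal
memory sizes provide such a comparison. We denote by $C_\lambda(L,d)$
and $Q_\lambda(L,d)$ the maxima of (\ref{payoff}) over classical and
quantum strategies with memory $d$. In this subsection
\[
\lambda\geqslant2,\qquad 1\leqslant d<L,\qquad m=L/d.
\]

The probability $\Prob(\tau=L)$ has been studied under other names.
Norris, Peres and Zhai \cite{norris} proved that a hitting time of a
Markov chain with $N$ states equals $L>N$ with probability at most
$N/L$. They showed that a cycle, an example due to Kozma and Zeitouni,
attains this up to a constant factor. In the theory of ticking clocks it
is the probability of the one-tick sequence \cite{budroni,vieira}.
There, families of cyclic machines were conjectured to be classically
optimal, and numerical upper bounds were found for small memories
\cite{budroni,weilenmann}. For $L=d+1$, the computations in
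\cite{vieira} suggested that the quantum probability tends to $1$.

\subsubsection{The driver with classical memory.}
For real $x>1$ put
\begin{equation}
V_C(x)=\max_{0\leqslant q\leqslant1}\big(\lambda(1-q)q^{x-1}+q^x\big)
=\begin{cases}1,&\lambda\leqslant x,\\[1mm]
\dfrac\lambda x\left(\dfrac{1-1/x}{1-1/\lambda}\right)^{x-1},
&\lambda\geqslant x.\end{cases}\label{VC}
\end{equation}
For integer $x$ this is the optimal payoff of a driver who has no memory
and faces $x$ intersections.

\begin{theorem}
We have $V_C(\lceil m\rceil)\leqslant C_\lambda(L,d)\leqslant V_C(m)$.
In particular, $C_\lambda(L,d)=V_C(L/d)$ when $d$ divides $L$.
\label{classical}
\end{theorem}
\begin{proof}
Let the memory run through a cycle of length $d$. Let the driver exit,
with probability $1-q$, only in the state occupied at time $L$. This
state occurs $\lceil m\rceil$ times up to time $L$, which gives the
lower bound.

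For the upper bound assume $T>0$ and put $p=\Prob(\tau=L)$. Then
\begin{equation}
\E(u)-1=(\lambda-1)p-\Prob(\tau<L). \label{excess}
\end{equation}
The numbers of visits to the $d$ states at times $1,\dots,L$ add up to
$L$. So there is a state whose number $N$ of visits satisfies
$\E(N\,|\,\tau=L)\geqslant m$. Consider the blocks of this state. Call a
block quiet if it contains no `exit', and let $q$ be the probability of
this class. The number $J$ of quiet blocks preceding the first other
block is independent of $e_0$ and of the lists, and
$\Prob(J=j)=(1-q)q^j$.

If $e_0$ contains `exit' and $\tau=L$, then $N=0$. Otherwise, for fixed
$e_0$ and lists, $\tau$ is a strictly increasing function of $J$. Let
$B$ be the event that $e_0$ contains no `exit' and this function takes
the value $L$, say at $j_*$. Both $B$ and $j_*$ depend only on $e_0$ and
the lists. On $B$ we have $\tau<L$ when $J<j_*$, and we have $\tau=L$
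and $N=j_*+1$ when $J=j_*$. Put
\[
y=\E(q^{j_*}|B),\qquad
b=y^{-1}\E\big((j_*+1)q^{j_*}|B\big)
=\E(N\,|\,\tau=L,\,N\geqslant1)\geqslant m.
\]
Then
\[
mp\leqslant\E(N1_{\{\tau=L\}})=\Prob(B)(1-q)yb,\qquad
\Prob(\tau<L)\geqslant\Prob(B)(1-y).
\]
Jensen's inequality for $q^{-j_*}$, under the law with density
$q^{j_*}/y$ with respect to $\Prob(\cdot|B)$, gives
$y\leqslant q^{b-1}$. With $\kappa=(\lambda-1)/m$, equation
(\ref{excess}) now yields
\[
\E(u)-1\leqslant\Prob(B)(F(b)-1),\qquad
F(b)=\max_{0\leqslant s\leqslant1}s^{b-1}\big(\kappa b(1-s)+1\big).
\]
Since $F\geqslant1$ and $F(m)=V_C(m)$, it remains to show that the
continuous function $F$ is nonincreasing on $(1,\infty)$. Where
$\kappa b+1\leqslant b$, it equals $1$. Elsewhere the maximum is
attained at $s=(b-1)(\kappa b+1)/(\kappa b^2)\in(0,1)$. At this point
$\kappa b(1-s)+1=\kappa+1/b$, and so
\[
(\ln F)'(b)=\ln s+\frac{\kappa(1-s)}{\kappa+1/b}
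\leqslant\ln s+1-s\leqslant0.
\]
Hence $F(b)\leqslant F(m)$ and $\E(u)\leqslant V_C(m)$.
\end{proof}

\subsubsection{The driver with quantum memory.}
The quantum counterpart of (\ref{VC}) is
\begin{equation}
V_Q(x)=\frac1{1-(1-1/\lambda)^x}. \label{VQ}
\end{equation}
\begin{theorem}
Let $\lambda\geqslant2$, $1\leqslant d<L$ and $k=\min(d,L-d)$. Then
\[
\left(1-\frac{2(12+\log_2k)^2}d\right)V_Q(L/d)\leqslant Q_\lambda(L,d)
\leqslant V_Q(L/d).
\]
\label{quantum}
\end{theorem}
\begin{proof}
We begin with the upper bound. Suppose that a strategy has payoff $V>1$.
In the notation (\ref{effects}), put
$U_t=\lambda M_t+R_t\geqslant0$. Then $U_{t+1}=\Psi(U_t)$ and
$\Psi(I)\leqslant I$, so $\|U_t\|\geqslant\|U_L\|\geqslant V$ for
$1\leqslant t\leqslant L$. The operators $X_t=VI-R_t$ satisfy
\[
(V-1)I=X_0\leqslant X_1\leqslant\dots\leqslant X_L\leqslant VI,\qquad
\lambda X_{t-1}-(\lambda-1)X_t=VI-U_t.
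\]
The last operator is not positive definite. Thus all eigenvalues of
$X_{t-1}^{-1/2}X_tX_{t-1}^{-1/2}$ are at least $1$, and one of them is
at least $\lambda/(\lambda-1)$. Multiplying the determinants, we get
\[
\left(\frac V{V-1}\right)^d\geqslant\frac{\det X_L}{\det X_0}
\geqslant\left(\frac\lambda{\lambda-1}\right)^L,
\]
which means that $V\leqslant V_Q(m)$.

For the lower bound put $\ell=\lceil\log_2k\rceil+10$,
$\nu=2\ell^2+\ell+1$ and $j=d-\nu$. As
$\nu+9\leqslant2(\ell+1)^2\leqslant2(12+\log_2k)^2$, it suffices to
prove
\begin{equation}
Q_\lambda(L,d)\geqslant\frac{j-9}d\,V_Q(m), \label{goal}
\end{equation}
and we may assume $j>9$. Put $r=\min(j,L-j)\leqslant k+\nu$. Since
$k\leqslant2^{\ell-10}$ and $\nu\leqslant211\cdot2^{\ell-10}$, we have
$4r\leqslant2^\ell$. Take $\Delta$ and the $(L,d)$-admissible function
$G$ from Lemma~\ref{filter}, and set
\[
\beta=\frac jL,\qquad \eta=\frac1{rj},\qquad
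\sigma=(1-1/\lambda)^{1/(2\beta)},\qquad
V=\frac1{1-\sigma^2}=V_Q(L/j).
\]
Let $\omega$ be the outer function with modulus $1$ on $\Delta$ and
$\sigma$ off $\Delta$. Then $\omega,1/\omega\in H^\infty$ and
$\omega(0)=\sigma^{1-\beta}$. Checking the two arcs separately, we see
that the function $g=1_\Delta\omega$ satisfies
\[
g=V(\omega-\sigma^2/\overline{\omega}).
\]
Let $W$ be the positive operator on $L^2$ that multiplies the $t$-th
Fourier coefficient by $0$, $\lambda$ or $1$ according as $t<0$, $t=0$
or $t>0$. Since $\lambda(1-\sigma^{2\beta})=1$,
\[
Wg=V(\omega-\sigma^{1-\beta})
+\lambda V(\sigma^{1-\beta}-\sigma^{1+\beta})=V\omega.
\]
Put $f=G/\overline{\omega}$. The Cauchy-Schwarz inequality and
(\ref{filtererror}), in which $1/(rL)=\beta\eta$, give
\begin{gather*}
\langle f,Wf\rangle\geqslant
\frac{|\langle Wg,f\rangle|^2}{\langle Wg,g\rangle}
=\frac V\beta\left|\int G\right|^2\geqslant V\beta(1-\eta)^2,\\
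\|f\|^2=\int_\Delta|G|^2+\sigma^{-2}\int_{\T\setminus\Delta}|G|^2
\leqslant\beta\big(1+(3+\sigma^{-2})\eta\big).
\end{gather*}
Lemma~\ref{realization} with $\chi=1/\omega$ therefore gives a strategy
with payoff at least
\[
\frac{\langle f,Wf\rangle}{\|f\|^2}\geqslant
V\big(1-(5+\sigma^{-2})\eta\big).
\]
This is at least $V(1-9/j)$ if $r<j$, because then $\beta>1/2$ and
$\sigma^2\geqslant1/4$. It is also at least $V(1-9/j)$ if $r=j$ and
$\sigma^2\geqslant1/j$. If $\sigma^2<1/j$, a driver who never exits gets
$1=V(1-\sigma^2)\geqslant V(1-1/j)$. In all cases
$Q_\lambda(L,d)\geqslant V(1-9/j)$. Finally, Bernoulli's inequality
$1-y^{d/j}\leqslant(d/j)(1-y)$ for $y=(1-1/\lambda)^m$ gives
$V\geqslant(j/d)V_Q(m)$. This proves (\ref{goal}).
\end{proof}

\begin{example}
Let $\lambda=4$ and $L=2d$. The classical optimum is $4/3$ for every
$d$, while the quantum optimum tends to $16/7$ as $d\to\infty$. For
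$\lambda=20$ and $L=4d$ the two values are approximately $2.46$ and
$5.39$.
\end{example}

Let $p_C(L,d)$ and $p_Q(L,d)$ be the largest classical and quantum
values of $\Prob(\tau=L)$. For $x>1$ put
\[
\varphi(x)=\max_{0\leqslant q\leqslant1}(1-q)q^{x-1}
=\frac1x\left(1-\frac1x\right)^{x-1}.
\]
\begin{proposition}
For $1\leqslant d<L$ and $k=\min(d,L-d)$,
\begin{equation}
\varphi(\lceil L/d\rceil)\leqslant p_C(L,d)\leqslant\varphi(L/d),\qquad
\frac{d-2(12+\log_2k)^2}L\leqslant p_Q(L,d)\leqslant\frac dL.
\label{home}
\end{equation}
If $d$ divides $L$ and $\lambda\geqslant2$, then
$Q_\lambda(L,d)<e\,C_\lambda(L,d)$. The constant $e$ cannot be lowered.
\label{factor}
\end{proposition}
\begin{proof}
For (\ref{home}), divide the bounds of Theorems~\ref{classical} and
\ref{quantum} by $\lambda$ and let $\lambda\to\infty$. Now let $m$ be an
integer. If $\lambda\leqslant m$, then $V_C(m)=1$ and
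$V_Q(m)\leqslant e/(e-1)$. If $\lambda\geqslant m$, the inequality
$1-y^m\geqslant m(1-y)y^{m-1}$ for $y=1-1/\lambda$ gives
\[
V_Q(m)/V_C(m)\leqslant(1-1/m)^{1-m}<e.
\]
The ratio $Q_\lambda(md,d)/C_\lambda(md,d)$ tends to $e$ if we let $d$,
then $\lambda$, and then $m$ tend to infinity.
\end{proof}

Thus the cycle is exactly optimal for the one-tick sequence whenever $d$
divides $L$. Taking $d$ to be the number of states other than the
target, we also get the sharp form of the inequality of \cite{norris}:
the optimum is asymptotic to $d/(eL)$ as $L/d\to\infty$. For $L=d+1$ we
obtain $1/L\leqslant1-p_Q\leqslant289/L$. This proves the convergence
suggested in \cite{vieira} and gives its order.

Maximizing $\Prob(\tau=L)$ over the strategies of
Lemma~\ref{realization} amounts to best rational approximation of
$z^{L-1}$ in $H^2$. Lower bounds for that approximation error are proved
in \cite{baratchart0,baratchart}, and they correspond to upper bounds
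for this class of strategies.

\subsection{Application 2}
The function $g$ in the proof of Theorem~\ref{quantum} lives on an arc
of measure about $d/L$. Thus the amplitudes of the exit time form,
approximately, a band-limited signal. This agrees with the classical
fact that such signals have about $d$ degrees of freedom in a time
interval of length $L$ \cite{landau}. We now prove that, for a large
class of payoffs, no quantum strategy does asymptotically better.

The difficulty is that a general strategy has many Kraus operators, so
its exit time has no scalar amplitudes. The computations in
\cite{vieira} showed no gain from more than one Kraus operator. For the
variance of the exit time, the optimality of a single Kraus operator is
posed as an open question in \cite{olamaei}. Our result concerns
expected payoffs and large memory.

Let the motorway have infinitely many intersections. Fix a real sequence
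$u=(u_t)_{t\in\mathbb{Z}}$ with $u_t\to0$ as $|t|\to\infty$. The driver
receives $u_{\tau-L}$, or $0$ if he never exits. Let $Q_u(L,d)$ be the
supremum of his expected payoff over quantum strategies with memory $d$,
and put
\begin{equation}
\Omega(u,\beta)=\sup\left\{\sum_tu_t|\hat g(t)|^2\colon
g\in L^2(\T),\ \|g\|=1,\ |\{g\ne0\}|\leqslant\beta\right\}.
\label{Omega}
\end{equation}
The payoff (\ref{payoff}) is not of this form, since its limits at
$-\infty$ and $+\infty$ differ.

\begin{theorem}
If $u_t\to0$ as $|t|\to\infty$, then
\[
Q_u(L,d)\to\Omega(u,\beta)\qquad\mbox{as }L\to\infty,\quad
d/L\to\beta\in(0,1).
\]
The same limit is obtained by strategies with one Kraus operator for
each action. \label{band}
\end{theorem}

The proof uses two facts about operator algebras.
\begin{enumerate}
\item[(H)] Let $\mathcal{S}$ be a self-adjoint linear space of bounded
operators containing $I$. There is a $*$-homomorphism $\pi$ of
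$C^*(\mathcal{S})$ onto a $C^*$-algebra, the $C^*$-envelope, with the
following properties. The map $\pi$ is completely isometric on
$\mathcal{S}$. Every unital complete isometry of $\pi(\mathcal{S})$ onto
itself extends to an automorphism of the envelope. See \cite{hamana} and
\cite[Chapter~15]{paulsen}.
\item[(K)] Apart from a null subspace, a $C^*$-algebra of compact
operators is unitarily equivalent to a $c_0$-sum
$\bigoplus_i\mathcal{K}(\mathcal{H}_i)\otimes I_{n_i}$ with
$n_i\geqslant1$. Its closed ideals are partial sums. Every
$*$-isomorphism between two algebras $\mathcal{K}(\mathcal{H}_i)$ is
implemented by a unitary operator. See \cite[Section~1.4]{arveson}.
\end{enumerate}

\begin{proof}
Both $Q_u$ and $\Omega$ are $1$-Lipschitz in $u$ for the supremum norm,
so we may assume that $u$ has finite support. Multiplying $g$ by high
powers of $z$ shows that $\Omega=\Omega(u,\beta)\geqslant0$.

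{\it Lower bound.} Every $g$ allowed in (\ref{Omega}) is an $L^2$-limit
of unit step functions on finitely many disjoint arcs of total measure
less than $\beta$. So let $g=\sum_ic_i1_{\Delta_i}$ be such a function.
Move the endpoints of the arcs to the nearest $L$-th roots of unity, and
apply Lemma~\ref{filter} to each arc with $\ell=\lceil\log_24L\rceil$.
The resulting function $f_L=\sum_ic_iG_i$ tends to $g$ in $L^2$. It has
at most $L\sum_i|\Delta_i|+O(\log^2L)$ poles in $|z|>1$, so it is
$(L,d)$-admissible for large $L$. The strategies given by
Lemma~\ref{realization} with $\chi=1$ have payoffs tending to
$\sum_tu_t|\hat g(t)|^2$.

{\it Upper bound.} Consider a sequence of strategies with $L\to\infty$
and $d/L\to\beta$ whose payoffs tend to $V>0$. Fix
$0<\varepsilon<\beta/2$. We shall extract from this sequence a system
whose evolution is unitary.

{\it Step 1: choice of a time.} Extend the operators $M_t$ of each
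strategy by zero to $\mathbb{C}^d\oplus\mathbb{C}$, and put $M_t=0$ for
$t\leqslant0$. The map $X\oplus c\mapsto(\Psi(X)+cM_1)\oplus c$ is
unital and completely positive, hence completely contractive. It sends
$M_t$ to $M_{t+1}$ for $t\geqslant1$.

By a test we mean a finite family $\Lambda=(\Lambda_*,(\Lambda_t)_t)$ of
square matrices of a common size with entries in
$\mathbb{Q}+i\mathbb{Q}$. The number
\[
n_\Lambda(j)=\Big\|\Lambda_*\otimes I+
\sum_t\Lambda_t\otimes M_{j+t}\Big\|
\]
is bounded in terms of $\Lambda$ alone. It is nonincreasing in $j$ once
all the indices $j+t$ are positive. Hence, for fixed $\Lambda$ and
$\delta>0$, the number of $j\geqslant1$ with
$|n_\Lambda(j)-n_\Lambda(j+1)|>\delta$ is bounded independently of the
strategy.

We also have $\sum_t\tr M_t\leqslant d$. Among $j=1,\dots,L$, the
fraction with $\tr M_j>\beta+\varepsilon$ is therefore at most
$\beta/(\beta+\varepsilon)+o(1)$. The fraction with
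$\tr M_{j+t}>K2^{|t|}$ for some $t$ is at most $3/K$. For a large fixed
$K$, a positive fraction of the times has neither property. There are
countably many tests. By a diagonal argument we can thus choose
$j\leqslant L$ for all but finitely many of the strategies so that
$j\to\infty$ and, for all $t$ and $\Lambda$,
\begin{equation}
\tr M_j\leqslant\beta+\varepsilon,\qquad
\tr M_{j+t}\leqslant K2^{|t|},\qquad
n_\Lambda(j)-n_\Lambda(j+1)\to0. \label{choice}
\end{equation}
A unital positive map does not increase the largest eigenvalue. So, for
large $j$, the largest eigenvalue of $\sum_tu_tM_{j+t}$ is at least that
of $\sum_tu_tM_{L+t}$, which is at least the payoff.

{\it Step 2: the limit system.} Form the Hilbert space ultraproduct of
the spaces $\mathbb{C}^{d+1}$ along a free ultrafilter. Let $E_t$ be the
operator defined by the sequence $M_{j+t}$. Norms of matrix combinations
of $I$ and the $E_t$ are the ultralimits of the corresponding norms.
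Representatives of finitely many orthonormal vectors are orthonormal in
the limit, so $\tr E_t\leqslant\lim\tr M_{j+t}$. Thus the $E_t$ are
positive compact operators, and
\begin{equation}
\sum_tE_t\leqslant I,\qquad\tr E_0\leqslant\beta+\varepsilon,\qquad
\max\mathrm{spec}\Big(\sum_tu_tE_t\Big)\geqslant V. \label{limit}
\end{equation}
Let $\mathcal{S}$ be the span of $I$ and the $E_t$. By (\ref{choice}),
the assignment $I\mapsto I$, $E_t\mapsto E_{t+1}$ defines a complete
isometry of $\mathcal{S}$ onto itself. By (H), some automorphism of the
envelope sends each $\pi(E_t)$ to $\pi(E_{t+1})$.

Let $\mathcal{A}$ be the $C^*$-algebra generated by the $E_t$ without
adjoining $I$, and decompose it as in (K). Then $\pi(\mathcal{A})$ is
isomorphic to the sum of some of the algebras
$\mathcal{K}(\mathcal{H}_i)$. Represent it on the sum of the
corresponding spaces $\mathcal{H}_i$, each taken once. The automorphism
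preserves $\pi(\mathcal{A})$ and permutes its minimal ideals, so by (K)
it is implemented by a unitary operator.

We now replace each $E_t$ by its image in this representation. The
relations (\ref{limit}) still hold. The first is preserved by any
$*$-homomorphism. The trace has not increased, since we have only
removed summands and multiplicities. The top of the spectrum is
unchanged, since it is positive and $\pi$ is a unital isometry on
$\mathcal{S}$. In addition,
\[
E_t=U^{-t}E_0U^t\qquad(t\in\mathbb{Z})
\]
for a unitary operator $U$.

{\it Step 3: scalar amplitudes.} Choose a unit eigenvector $\psi$ with
$\sum_tu_t\langle\psi,E_t\psi\rangle\geqslant V$. Write
$E_0=\sum_{k\geqslant1}|c_k\rangle\langle c_k|$ and
$U=\int\overline{z}\,d\Pi(z)$, where $\Pi$ is a spectral measure. By
(\ref{limit}) the sequence $\langle c_k,U^t\psi\rangle$ is square
summable. So the measure $\langle c_k,\Pi(\cdot)\psi\rangle$ has a
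density $g_k\in L^2$, and
\begin{equation}
V\leqslant\sum_k\sum_tu_t|\hat g_k(t)|^2. \label{components}
\end{equation}
Let $x$ and $f_k$ be the densities of the absolutely continuous parts of
$\langle\psi,\Pi(\cdot)\psi\rangle$ and
$\langle c_k,\Pi(\cdot)c_k\rangle$. Let $\Delta$ be an arc. Applying
$\sum_tE_t\leqslant I$ to $\Pi(\Delta)\psi$, and using the
Cauchy-Schwarz inequality, we get respectively
\[
\int_\Delta\sum_k|g_k|^2\leqslant\|\Pi(\Delta)\psi\|^2,\qquad
\Big|\int_\Delta g_k\Big|^2\leqslant
\|\Pi(\Delta)c_k\|^2\,\|\Pi(\Delta)\psi\|^2.
\]
Lebesgue differentiation gives $\sum_k|g_k|^2\leqslant x$ and
$|g_k|^2\leqslant f_kx$ almost everywhere. Hence
$\sum_k|g_k|^2\leqslant f_0x$ with $f_0=\min(1,\sum_{k\geqslant1}f_k)$.
Here $\int x\leqslant1$ and $\int f_0\leqslant\beta+\varepsilon$. Put
$\gamma=(\beta-2\varepsilon)/(\beta+\varepsilon)$ and
$f=\max(\gamma f_0,\varepsilon)$. Then
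\begin{equation}
\varepsilon\leqslant f\leqslant1,\qquad\int f\leqslant\beta,\qquad
\sum_k\int\frac{|g_k|^2}f\leqslant\frac1\gamma. \label{weight}
\end{equation}

{\it Step 4: from a density to a band.} Divide $\T$ into $n$ equal arcs.
In each of them choose a subarc whose measure is the integral of $f$
over the arc, and let $\Delta_n$ be the union of these subarcs. Then
$|\Delta_n|\leqslant\beta$, and $1_{\Delta_n}\to f$ weak-$*$ in
$L^\infty$. The Fourier coefficients of $1_{\Delta_n}g_k/f$ therefore
tend to those of $g_k$, and its squared norm tends to $\int|g_k|^2/f$.
Since $u$ has finite support, (\ref{Omega}) gives
\[
\sum_tu_t|\hat g_k(t)|^2\leqslant\Omega\int\frac{|g_k|^2}f.
\]
By (\ref{components}) and (\ref{weight}), $V\leqslant\Omega/\gamma$.
Letting $\varepsilon\to0$, we obtain $V\leqslant\Omega$.
\end{proof}

\begin{example}
Suppose that both the $L$-th and the $(L+1)$-th exits lead home. For a
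fixed band $\Delta$, the maximum of $|\hat g(0)|^2+|\hat g(1)|^2$ is the
largest eigenvalue $|\Delta|+|\int_\Delta z|$ of the Gram matrix of
$1_\Delta$ and $z1_\Delta$. An arc of measure $\beta$ maximizes it. The
best quantum probability of getting home therefore tends to
$\beta+\sin(\pi\beta)/\pi$.
\end{example}

\subsection{Application 3}
Now let $A$ be any finite set, and suppose that the decision maker wants
to play a prescribed history $h=h_1\dots h_L$. Vieira and Budroni
\cite{vieira} defined its {\it deterministic complexity} $D$ as the
least memory with which $h$ can be played with certainty. They showed
that $D$ is the least total length of words $v_1,v_2$ such that $h$ is a
prefix of $v_1v_2^\infty$. The driver's route home has $D=L$. They
conjectured that, for $d<D$, the classical probability of $h$ never
exceeds that of the one-tick sequence of length $D$ under their best
multicyclic machine. The next theorem proves this up to a factor that
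tends to $1$ as $D/d\to\infty$. Its quantum part is an operator version
of the argument in \cite{norris}.

\begin{theorem}
Let $h$ have deterministic complexity $D>d$, and let $p$ be its
probability under a strategy with memory $d$. Then
\[
p\leqslant\frac dD\quad\mbox{for quantum strategies,}\qquad
p\leqslant\frac d{d+e(D-d)}\quad\mbox{for classical strategies.}
\]
\label{routes}
\end{theorem}
By (\ref{home}), the driver's route attains the first bound
asymptotically as $d\to\infty$, and the second as $D/d\to\infty$.

For the classical bound we show that the actions essentially determine
the pattern of classes, if the classes are chosen suitably. Order $A$,
and compare words of equal length, finite or infinite,
lexicographically. Fix an infinite word $\zeta$. Call a nonempty finite
word $v$ {\it low} if $v^\infty\leqslant\zeta$, and {\it high}
otherwise. The sequence $v^n\zeta$ is monotone and tends to $v^\infty$.
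Hence
\begin{equation}
v\zeta\leqslant\zeta\ \mbox{ for low }v,\qquad
v\zeta>\zeta\ \mbox{ for high }v. \label{lowhigh}
\end{equation}

\begin{lemma}
Fix a list $a_1,a_2,\dots$ of low words and a list $b_1,b_2,\dots$ of
high words. Consider two patterns, the first beginning with `low' and
the second with `high'. If a finite word $y$ is a prefix of both
resulting concatenations, then $y$ is a prefix of $a_1^\infty$, of
$b_1^\infty$ and of $\zeta$. \label{shuffle}
\end{lemma}
\begin{proof}
If $a$ is low and $b$ is high, then $ab<ba$. Otherwise repeated
exchanges would give $a^nb^n\geqslant b^na^n$ for all $n$, and so
$a^\infty\geqslant b^\infty$.

Let $c(i)$ and $c'(i)$ count `high' among the first $i$ entries of the
two patterns. By changing the patterns after their first $|y|+1$
entries, we may assume that $c(n)=c'(n)$ for some $n\geqslant1$. Take
the least such $n$. Then $n\geqslant2$, and $c(i)<c'(i)$ for $0<i<n$.
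Consider two more patterns of length $n$. They begin with `low, high'
and `high, low' respectively, and both have the counts $\max(c(i),1)$
for $2\leqslant i\leqslant n$. Their counts lie between $c$ and $c'$.

A pattern can be turned into any pattern with pointwise larger counts
and the same total by exchanges of adjacent entries `low, high' into
`high, low'. Each such exchange increases the concatenated word. Thus
the words $Z$ and $Z'$ formed by the first $n$ blocks of the given
patterns satisfy
\[
Z\leqslant a_1b_1Y<b_1a_1Y\leqslant Z'
\]
for some word $Y$, and all four words have the same length. Since
$Z\ne Z'$, the word $y$ is a prefix of both, and hence of the two middle
words. Since $a_1b_1\ne b_1a_1$, it is a common prefix of $a_1b_1$ and
$b_1a_1$.

Exchanging adjacent factors $a_1$ and $b_1$ therefore never changes the
first $|y|$ letters of a word. So $y$ is a prefix of $a_1^ib_1^i$ and of
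$b_1^ia_1^i$ for all $i\geqslant1$. It is thus a prefix of $a_1^\infty$
and $b_1^\infty$, and of $\zeta$, which lies between them.
\end{proof}

\noindent\textit{Proof of Theorem \ref{routes}.}
Put $s_t=h_t\dots h_L$, and let $s_t$ be empty for $t>L$. None of
$s_1,\dots,s_D$ is a prefix of another. Indeed, suppose that $s_t$ is a
prefix of $s_{t'}$ with $t'<t\leqslant D$. Then $s_{t'}$ has period
$t-t'$, and the complexity of $h$ is at most $t-1<D$.

For a quantum strategy it follows that $\sum_{t\leqslant D}M(s_t)
\leqslant I$. Also $p\leqslant\|M(s_t)\|\leqslant\tr M(s_t)$ for each
$t$. Summing gives $pD\leqslant d$.

For a classical strategy assume $T>0$. Let $B$ be the event that the
actions begin with $h$. Fix a state, and let $N$ be the number of its
visits at times $1,\dots,D$. We shall prove
\begin{equation}
\E\big((1+e(N-1))1_B\big)\leqslant1. \label{visits}
\end{equation}
Summing over the $d$ states then gives $p(d+e(D-d))\leqslant1$.

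Let $t_1<t_2<\dots$ be the times of the visits, and condition on the
initial word $e_0$. We may assume that $t_1\leqslant D$ and that $e_0$
is a prefix of $h$, since otherwise the conditional version of
(\ref{visits}) is trivial. Choose $\zeta$ beginning with $s_{t_1}$, and
divide the blocks into low and high ones.

Consider any sequence of blocks for which $B$ occurs and $N\geqslant2$.
Let $K$ be the largest index such that none of $s_{t_2},\dots,s_{t_K}$
is a prefix of $\zeta$. Then $N\leqslant K<\infty$. We claim that both
classes occur among $e_1,\dots,e_K$. As $s_{t_{K+1}}$ is a prefix of
$\zeta$, the word $e_2\dots e_K\zeta$ begins with $s_{t_2}$. If all the
$K$ blocks are low, this word is at most $\zeta$ by (\ref{lowhigh}). So
$s_{t_2}$ is strictly smaller than the prefix of $\zeta$ of the same
length. Then $s_{t_1}=e_1s_{t_2}$ is strictly smaller than the
corresponding prefix of $e_1\zeta\leqslant\zeta$, contrary to the choice
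of $\zeta$. Reversing the inequalities excludes the case where all are
high. This proves the claim. In particular, we may assume that the
probability $q$ of the low class lies in $(0,1)$, since otherwise
$N\leqslant1$ almost surely on $B$.

Condition also on the two lists. If every pattern producing $B$ has
$N=1$, the conditional version of (\ref{visits}) holds. Otherwise fix
such a pattern with $N\geqslant2$, and define $K$ as above. Every other
pattern producing $B$ agrees with it in the first $K$ entries. To see
this, suppose that the first difference is at an entry $i\leqslant K$.
Lemma~\ref{shuffle}, applied to the unused parts of the lists, shows
that $s_{t_i}$ is a prefix of $\zeta$ and of $e_i^\infty$. For
$i\geqslant2$ this contradicts the definition of $K$. For $i=1$ both
$s_{t_1}=e_1s_{t_2}$ and $s_{t_2}$ would be prefixes of $e_1^\infty$.
Then $s_{t_2}$ would be a prefix of $s_{t_1}$, although
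$t_2\leqslant D$.

All patterns producing $B$ therefore have the same $N$. For some
$0<i<K$, their total probability is at most
\[
q^i(1-q)^{K-i}\leqslant\max(q,1-q)^{K-1}\min(q,1-q)
\leqslant\varphi(K)\leqslant\varphi(N).
\]
Finally, for $j=N-1\geqslant1$,
\[
\frac1{\varphi(N)}=j\left(1+\frac1j\right)^{j+1}
\geqslant e\sqrt{j(j+1)}\geqslant1+ej.
\]
This gives the conditional version of (\ref{visits}) in the remaining
case.\hfill$\blacksquare$

\section{Conclusion}
The quantum advantage for the absentminded driver remains when both
drivers have memories of the same size, and for large memories it can be
computed. If $d$ divides $L$, a classical memory in effect shortens the
motorway by the factor $d$. A large quantum memory yields the payoff
(\ref{VQ}), which is greater by a factor that can approach $e$. For
payoffs that tend to zero away from the target, Theorem~\ref{band}
reduces the limiting optimization over all quantum strategies to a
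problem about band-limited signals.

We have not determined the exact classical optimum when $d$ does not
divide $L$, the exact quantum optimum for fixed $d>1$, or whether the
squared logarithm in Theorem~\ref{quantum} is needed.
Theorem~\ref{routes} gives the conjecture of \cite{vieira} for general
histories only in its asymptotic form.

\end{document}
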